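\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{The Secrecy Capacity of Binary Beampointing Channels with Block Memory and Feedback to Within 6.5 Bits per Block, with an Exact Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study secure transmission over the binary beampointing (BBP) channel with $K$ directions, at most $B$ active beams per symbol, and blocks of $L$ symbols. The directions of the legitimate user and the eavesdropper are independent, uniform, and redrawn in each block, and the base station may use all past outputs of both receivers. Let $C_s$ be the secrecy capacity and $C$ the capacity without secrecy. We prove that $C_s=C$ whenever $K\ge32$ and $2\le L\le\frac K2\max\{1,\log_2(KB)-8\}$, which closes the gap between the earlier bounds in this range. For all $K$, $B$ and $L$, we prove that $LC_s$ is at most $6$ bits below and at most $1/2$ bit above $\min\{LC,(1-1/K)LC+\log_2K\}$. The schemes turn the sensed direction of the user into a secret key. For long blocks with small beam budgets, they also resend overheard data when the two receivers share a direction.
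\end{abstract}

\section{Introduction}
A millimeter-wave base station (BS) must find its user before it can serve that user with a narrow beam. In joint communication and sensing (JCAS), the probing beams already carry data and their echoes guide the search. The binary beampointing (BBP) channel of Li and Caire \cite{LC} models this process with quantized directions, in-block memory (iBM), and feedback. Its capacity $C$ is known in closed form.

Li, Chen, Li and Caire \cite{LCLC} added a passive eavesdropper. They bounded the secrecy capacity $C_s$ above by $C$, and stated a lower bound obtained by subtracting the eavesdropper's information from $C$, as in wiretap coding \cite{Wyner,CK78}. These two expressions differ for every choice of parameters. We know of no later improvement for this channel.

Feedback is known to help secrecy in two ways. First, it supplies a key, as shown by Ahlswede and Cai \cite{AC} and developed for generalized feedback \cite{BPS} and for JCAS with memoryless states \cite{GBSY}. The bounds in \cite{AC,GBSY} are shown there to meet for degraded and reversely degraded channels, and the BBP channel is neither. Second, feedback tells the transmitter what was overheard, so that it can be reused. This idea underlies schemes for delayed or alternating channel knowledge \cite{MAT,YPKS,MTU} and for erasure channels \cite{CPFD}. We use both ideas. The difficulty specific to the BBP channel is that the beam search must carry data, generate key, and limit leakage at the same time, under a hard constraint on every input.

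\paragraph*{Contributions} We consider $K\ge2$ directions, an integer beam budget $B\in[K]$, block length $L$, and encoders that may use all past feedback.
\begin{enumerate}
\item We prove $C_s=C$ for $K\ge32$ and $2\le L\le\frac K2\max\{1,\log(KB)-8\}$ (Theorem \ref{thm:exact}). This includes the block lengths evaluated in \cite{LCLC}. The order $K\log K$ is best possible, since $C_s<C$ for $L\ge K(\log K+2)$.
\item For all parameters, a new outer bound and two JCAS schemes determine $LC_s$ to within $6.5$ bits (Theorems \ref{thm:outer} and \ref{thm:gap}). In particular, $C_s\to1-1/K$ as $L\to\infty$.
\item For $B>K/2$ and $L\ge K(3\log K+1)$, we reduce the gap to a term that decays exponentially in $L/K$ (Theorem \ref{thm:long}).
\end{enumerate}
These results also correct two statements of \cite{LCLC}; see Remarks \ref{rem:long} and \ref{rem:one}.

\paragraph*{Organization} Section \ref{sec:model} gives the model and two general lemmas. Section \ref{sec:main} states and proves the theorems. Section \ref{sec:num} contains examples, and Section \ref{sec:end} concludes.

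\paragraph*{Notations} We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. Logarithms are to base $2$, and $h$ is the binary entropy function. From $h(y)\le y\log(e/y)$ we get
\begin{equation}
\sum_{a\ge1}h(x2^{-a})\le x\log\frac{4e}{x}\quad(0<x\le1),\qquad
\sum_{a\ge1}h(2^{-a})\le1+h(\tfrac14)+\tfrac14\log(16e)<3.18.\label{eq:sums}
\end{equation}

\section{System Model}\label{sec:model}
We use the model of \cite{LCLC}, identifying binary vectors with subsets of $[K]$. There are $\ell$ blocks of $L$ slots, and $n=\ell L$. In block $i$, the user has direction $S_i$ and the eavesdropper has direction $T_i$. All directions are independent and uniform on $[K]$. In slot $j$, the BS illuminates a set $X_{i,j}\subseteq[K]$ with $|X_{i,j}|\le B$, which is the Hamming weight cost of the BBP model. The user and the eavesdropper receive, respectively,
\[
Y_{i,j}=1\{S_i\in X_{i,j}\},\qquad Z_{i,j}=1\{T_i\in X_{i,j}\}.
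\]
Each receiver knows its own direction. The BS sees both outputs after each slot. For a single block we drop the index $i$, write $Y,Z\in\{0,1\}^L$ for the output strings, and call $V=(S,Y)$ and $E=(T,Z)$ the two views.

\subsection{Definitions}
The encoder chooses each input from a uniform message $W$, its private randomness, and all earlier feedback. The user decodes from $V^\ell$. No key is shared in advance.

Access to all earlier feedback is part of the code definition in \cite[Sec.~II-A]{LCLC}, although the joint distribution displayed there lists only the feedback of the current block. Our achievability results use feedback from earlier blocks. Our outer bound holds under either reading.

\begin{definition}
A rate $R$ is achievable if there are codes with rates tending to $R$, error probability tending to $0$, and $\frac1nI(W;E^\ell)\to0$. The secrecy capacity $C_s$ is the supremum of the achievable rates.
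\end{definition}

Throughout, let
\begin{gather*}
\beta=B/K,\qquad m=\lfloor K/B\rfloor,\qquad M=\min\{L,m-1\},\qquad r=1-M\beta,\\
\bar b=K-(m-1)B,\qquad \bar d=\lceil\log\bar b\rceil,\qquad L_0=m-1+\bar d.
\end{gather*}
Then $r\ge\beta$ and $B\le\bar b<2B$, so $\bar b/K\le2/(m+1)$. If $B\ge2$, then $L_0\le m-1+\lceil\bar b/2\rceil\le\lceil K/2\rceil$. Hence
\begin{equation}
K/2<L<L_0\quad\Longrightarrow\quad B=1\text{ and }M=L.\label{eq:middle}
\end{equation}

\subsection{Capacity Results}
Let $q$ be the distribution on $[M]\cup\{\infty\}$ with $q(j)=\beta$ for $j\in[M]$ and $q(\infty)=r$. For $y\in\{0,1\}^L$, let $\sigma(y)$ be the position of the first $1$ among the first $M$ symbols, or $\infty$ if there is none. Put $t(y)=\min\{\sigma(y),M\}$, and call the last $L-t(y)$ symbols the \emph{tail} of $y$. Define
\[
Q(y)=q(\sigma(y))\,2^{-(L-t(y))},\qquad
\Phi=H(Q)=H(q)+\EE_Q[L-t],\qquad
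\Delta=\frac\Phi K-\log K.
\]
Expanding $H(Q)$ by the chain rule gives the capacity formula of \cite{LC}, as quoted in \cite[Thm.~1]{LCLC}. Thus $\Phi=LC\le L$.

\begin{lemma}\label{lem:entropy}
In every block of every code, $H(Y)\le\Phi$ and $H(Y\mid S\ne T)\le\Phi+\frac{m-1}{2(K-1)}$.
\end{lemma}
\begin{IEEEproof}
Fix $T$, the message, the private randomness, and the earlier blocks. While the user's outputs are all zero, the inputs are then determined. So $\sigma(Y)=j\in[M]$ requires $S$ to lie in a fixed set of size at most $B$. It follows that $\PP(\sigma=j)\le\beta$ and $\PP(\sigma=j\mid S\ne T)\le\beta+\beta/(K-1)$.

For any law of $Y$,
\[
H(Y)\le\EE[-\log Q(Y)]=\log\frac1r+L-M+\sum_{j=1}^M\PP(\sigma=j)\Big(\log\frac r\beta+M-j\Big).
\]
The right side equals $\Phi$ when each probability is $\beta$. Since $1\le r/\beta<m-M+1$, the coefficient of $\PP(\sigma=j)$ lies in $[0,m-j]$. Both claims follow, because $\beta\sum_j(m-j)\le(m-1)/2$.
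\end{IEEEproof}

A \emph{strategy} on $N$ blocks consists of a finite random variable $U$, independent of the directions, and a possibly randomized rule that chooses admissible inputs from $U$ and the feedback in those blocks. The next lemma is a form of the Ahlswede--Cai bound \cite{AC}; see also \cite[Prop.~1]{GBSY}. We prove the version that we need.

\begin{lemma}\label{lem:coding}
Let $V,E$ be the views over all $N$ blocks of a strategy. Let $A$ be a function of $V$ that the BS can compute at the end of these blocks. Then
\[
NLC_s\ge I(U;V)-\big[I(U,A;E)-H(A|U)\big]^+.
\]
\end{lemma}
\begin{IEEEproof}
Let $I=I(U;V)$ and $\gamma=[H(E)-H(A,E|U)]^+$, which equals the subtracted term. Assume $I>\gamma$ and fix a small $\epsilon>0$. Repeating the strategy gives a memoryless channel from $U$ to $(V,E)$. Take a constant-composition code of length $\nu$ for this channel, with type tending to $P_U$, with $k_0=\lfloor\nu(I-\epsilon)\rfloor$ input bits, and with maximal error probability tending to $0$ \cite{CKbook}. Call one use of this code a frame.

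Suppose that the input $\Omega\in\{0,1\}^{k_0}$ of a frame is uniform. By Hoeffding's inequality, outside an event of exponentially small probability,
\[
P(\Omega,A^\nu,E^\nu)\le2^{-k_0-\nu(H(A,E|U)-\epsilon)},\qquad
P_E^{\otimes\nu}(E^\nu)\ge2^{-\nu(H(E)+\epsilon)}.
\]
The second condition confines $E^\nu$ to at most $2^{\nu(H(E)+\epsilon)}$ values. As in privacy amplification \cite{BBCM}, map $(\Omega,A^\nu)$ by a two-universal hash function to a key $\kappa$ of $k_1=\lfloor\nu(I-\gamma-4\epsilon)\rfloor$ bits. By the collision bound and Cauchy--Schwarz, the part of the distribution that satisfies both conditions contributes at most
\[
2^{(k_1-k_0+\nu(\gamma+2\epsilon))/2}\le2^{(1-\nu\epsilon)/2}
\]
to the average distance between the law of $(\kappa,E^\nu)$ and $\mathrm{Unif}\times P_{E^\nu}$. Fix a hash function for which the total variation distance $\delta_\nu$ is exponentially small.

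Use a fixed number $f_0$ of frames. The first has a private uniform input. The input of frame $f\ge2$ consists of $W_f\oplus\kappa_{f-1}$ and $k_0-k_1$ private uniform bits, where $W_f$ is a new part of the message with $k_1$ bits. The user decodes all inputs, computes all keys, and recovers $W$ with probability tending to $1$.

We claim that $W$, the eavesdropper's first $f$ frames, and $\kappa_f$ are jointly within $f\delta_\nu$ of being mutually independent with $\kappa_f$ uniform. This holds for $f=1$. Under the ideal law, the next input is uniform and independent of $W$ and those frames, so the next frame adds at most $\delta_\nu$ to the distance. This proves the claim. Continuity of conditional entropy now gives $I(W;E^\ell)=o(\nu)$. Let $\nu\to\infty$, and then let $f_0\to\infty$ and $\epsilon\to0$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}
\subsection{Outer Bound}
\begin{theorem}\label{thm:outer}
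For all $K\ge2$, $B\in[K]$ and $L\ge1$,
\[
LC_s\le\min\Big\{\Phi,\ \Phi-\Delta+\frac{m-1}{2K}\Big\}.
\]
In particular, $C_s<C$ if $L\ge K(\log K+2)$.
\end{theorem}
\begin{IEEEproof}
Fano's inequality and Lemma \ref{lem:entropy} give $nR\le I(W;Y^\ell|S^\ell)+o(n)\le\ell\Phi+o(n)$. Next, as in the usual converse with feedback (cf.\ \cite[Prop.~2]{GBSY}), secrecy and Fano's inequality give
\[
nR\le H(W|E^\ell)+o(n)\le H(V^\ell|E^\ell)+o(n)\le\sum_iH(V_i|E_i)+o(n).
\]
If $S=T$, then $Y=Z$. Therefore, by Lemma \ref{lem:entropy},
\[
H(V|E)\le\log K+\Big(1-\frac1K\Big)H(Y\mid S\ne T)\le\Phi-\Delta+\frac{m-1}{2K}.
\]
Finally, $\Phi\ge L-K$, so $L\ge K(\log K+2)$ implies $\Delta\ge1$.
\end{IEEEproof}

\begin{remark}\label{rem:long}
The lower bound stated in \cite[Thm.~2]{LCLC} cannot hold for long blocks. Its subtracted terms have a bounded sum over the block, so it tends to $1$ as $L\to\infty$, whereas Theorem \ref{thm:outer} gives $\limsup C_s\le1-1/K$. For $K=2$ and $B=1$, its three subtracted sums are at most $2$, $2/3$ and $1/36$. It would give $LC_s>L-3$, which contradicts $LC_s\le L/2+5/4$ for $L\ge9$. We do not use that bound.
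\end{remark}

\subsection{Inner Bound}
The first strategy follows the sweep and bisection of \cite{LC}. A dither realizes fractional beam counts without violating the input constraint.

\begin{alg}[Dithered search]\label{alg:one}
Let $U=(U_0,\xi)$, with $U_0$ uniform on $\mathbb Z_K$ and $\xi$ independent and uniform on $[0,1)$.
\begin{enumerate}
\item List the directions cyclically, starting from $U_0$. The first $M$ groups of $B$ directions are the \emph{sectors} $1,\dots,M$. The other directions form the \emph{remainder}, with index $\infty$. Sectors and remainder are called \emph{regions}.
\item Illuminate sector $j$ in slot $j$, stopping when the user is hit or after slot $M$. This sweep takes $t=t(Y)$ slots and identifies the user's region.
\item Let that region have $b$ directions, numbered $v=0,\dots,b-1$. Label direction $v$ with the binary expansion of $(v+\xi)/b$. In slot $t+a$, illuminate those directions of the region whose labels begin with $Y_{t+1}\cdots Y_{t+a-1}1$.
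\end{enumerate}
\end{alg}

Only the first $L$ digits of $\xi$ matter, so $U$ can be taken finite. Let $b_j$ be the size of region $j$, and let $d_j=L-\min\{j,M\}$. If $d_j\ge1$, then $B\le b_j\le\bar b$. Thus step 3 illuminates at most $\lceil\bar b/2\rceil\le B$ directions.

Let $\sigma$ and $\theta$ be the regions of $S$ and $T$, so that $\sigma=\sigma(Y)$. Given $U$, they are independent with law $q$. Let $F(b,d)$ be the conditional entropy, given $\xi$, of the first $d$ digits of $(v+\xi)/b$ for uniform $v$.

\begin{lemma}\label{lem:inner}
For Algorithm \ref{alg:one}, put $\Gamma=H(Y|U)$ and $\Lambda=H(Z)$.
\begin{enumerate}
\item[(a)] $LC_s\ge\Phi-[\Lambda-\Gamma]^+$.
\item[(b)] $\Gamma=H(q)+\sum_jq(j)F(b_j,d_j)$. Here $F(b,1)=h(\lfloor b/2\rfloor/b)$, $F(b,d)=\log b$ if $2^d\ge b$, and $F(b,d)\ge d-0.17$ if $2^d<b$. In particular, $\Gamma=\log K$ if $L\ge L_0$.
\item[(c)] $\Lambda\le\Phi/K+\frac12\log m+4$. If $m\ge8$, the constant $4$ can be replaced by $3$.
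\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Given $S$, the user's region has law $q$ and its label is uniform and independent of the region. So $Y$ has law $Q$ given $S$. Since $Y$ is a function of $(U,S)$, we get $I(U;V)=\Phi$. Since $T$ is independent of $(U,Y)$, we get $I(U,Y;E)\le H(Z)$. Apply Lemma \ref{lem:coding} with $A=Y$.

(b) The formula for $\Gamma$ is the chain rule. The labels are spaced $1/b$ apart. A dyadic interval of length $2^{-d}$ therefore contains $\lfloor z\rfloor$ or $\lceil z\rceil$ labels, with mean $z=b2^{-d}$. This gives the two exact values.

If $z>1$ has fractional part $s$, the variance of this count is $s(1-s)\le(1+s)^2/8\le z^2/8$. The mean collision probability of the first $d$ digits is thus at most $\frac982^{-d}$. Shannon entropy dominates collision entropy, so Jensen's inequality gives $F(b,d)\ge d-\log\frac98>d-0.17$.

(c) Condition on $S\ne T$ lying in a given region of size $b$. Then
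\begin{equation}
\PP(Z_{t+a}=1)\le2^{-a},\quad\text{and}\quad Z_{t+a}=0\text{ for }a>\lceil\log b\rceil.\label{eq:tail}
\end{equation}
Indeed, $Z_{t+a}=1$ means that the two labels share their first $a-1$ digits and that the eavesdropper's next digit is $1$. Sharing has probability at most $(\lceil b2^{1-a}\rceil-1)/(b-1)\le2^{1-a}$, and is impossible if $2^{a-1}\ge b$. The reflection $(v,\xi)\mapsto(b-1-v,1-\xi)$ complements all digits almost surely, which supplies the factor $1/2$.

For the rest of this proof, keep all $m-1$ sectors, even if the block ends before they are visited. Define
\begin{equation}
J=0\text{ if }S=T,\quad J=1\text{ if }S\ne T,\ \sigma=\theta,\quad J=2\text{ if }\sigma<\theta,\quad J=3\text{ if }\theta<\sigma.\label{eq:J}
\end{equation}
Let $p=\PP(\sigma=\theta)$. Then
\begin{equation}
p\le\frac{\bar b}K\le\frac2{m+1},\qquad\PP(J=2)=\PP(J=3)=\frac{1-p}2,\qquad H(J)\le1+h(p).\label{eq:p}
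\end{equation}
Given $J=0$, the entropy of $Z=Y$ is $\Phi$. Given $J=1$, it is at most $\log m+3.18$, by \eqref{eq:sums} and \eqref{eq:tail}. Given $J=2$, it is zero. Given $J=3$, it is at most $\log m$. Hence
\[
\Lambda\le\frac\Phi K+\frac{1+p}2\log m+H(J)+3.18\,\PP(J=1).
\]
We have $\frac p2\log m\le\frac{\log m}{m+1}\le0.4$. By Gibbs' inequality, the last two terms sum to at most $\log(3+2^{3.18})<3.6$. If $m\ge8$, they sum to at most $1+h(2/9)+3.18\cdot2/9<2.6$.
\end{IEEEproof}

\subsection{Exact Secrecy Capacity}
\begin{theorem}\label{thm:exact}
Let $B\in[K]$. If $K\ge32$ and $2\le L\le\frac K2\max\{1,\log(KB)-8\}$, then
\[
C_s=C=\frac1L\Big(M\beta\log\frac1\beta+r\log\frac1r+\beta\sum_{j=1}^M(L-j)+r(L-M)\Big).
\]
The same equality holds for $L=1$ and any $K\ge2$, provided that $B\le K/2$ or $K$ is even.
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thm:outer} and Lemma \ref{lem:inner}(a), it suffices to show $\Lambda\le\Gamma$. In the stated cases with $L=1$, both equal $h(\min\{\beta,1/2\})$. Now let $K\ge32$ and $L\ge2$.

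\emph{Case 1: $L\le K/2$ and $2\le B\le K/2$.}
We bound $\Lambda$ by a cross-entropy that can be compared with $\Gamma$ one region at a time. Put $x=(\bar b-1)/(K-1)$. Since $m\ge2$,
\begin{equation}
x\le\min\{2/3,\ (2B-2)/31\}.\label{eq:x}
\end{equation}
Consider the following binary process. With probability $1/K$, its bits are independent and fair. Otherwise its bits are independent, and bit $a$ equals $1$ with probability $x2^{-a}$ for $a\le\bar d$ and with probability $0$ for $a>\bar d$. Let $\mu_d$ be the law of its first $d$ bits. Define a distribution on $\{0,1\}^L$ by
\[
\mu(z)=q(\sigma(z))\,\mu_{L-t(z)}(\text{tail of }z).
\]

Let $\tilde Z$ be the last $d_\theta$ symbols of $Z$. If $\theta\le\sigma$, then $\mu(Z)=q(\theta)\mu_{d_\theta}(\tilde Z)$. If $\sigma<\theta$, then $Z$ is all zero, and
\[
\mu(Z)=r\,\mu_{L-M}(0\cdots0)\ge q(\theta)\mu_{d_\theta}(\tilde Z),
\]
because $r\ge q(\theta)$ and $L-M\le d_\theta$. Therefore
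\[
\Lambda\le\EE[-\log\mu(Z)]\le H(q)+\sum_jq(j)G_j,\qquad
G_j=\EE[-\log\mu_{d_j}(\tilde Z)\mid\theta=j].
\]
By Lemma \ref{lem:inner}(b), it remains to show $G_j\le F(b,d)$, where $b=b_j$ and $d=d_j\le K/2-1$.

For $d=0$, both sides vanish. For $d=1$, we have $\PP(\tilde Z=1\mid\theta=j)=b/(2K)$ and $\mu_1(1)=\bar b/(2K)\le1/3$. Thus $G_j\le h(1/3)\le F(b,1)$.

Let $d\ge2$. Bound $\mu_d$ below by its first mixture component when $S=T$, and by its second when $S\ne T$. Given $S\ne T$ and $\theta=j$, the user lies in region $j$ with probability $(b-1)/(K-1)\le x$, and otherwise $\tilde Z$ is zero. With \eqref{eq:tail}, this gives
\begin{equation}
G_j\le h\Big(\frac1K\Big)+\frac dK+\Big(1-\frac1K\Big)\sum_{a=1}^{\min\{d,\bar d\}}h(x2^{-a}).\label{eq:G}
\end{equation}
If $2^d<b$, then \eqref{eq:G} yields
\[
G_j\le d+h(\tfrac1{32})-\tfrac{31}{32}\big(2-h(\tfrac13)-h(\tfrac16)\big)<d-0.21<F(b,d).
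\]
If $2^d\ge b$, then $F(b,d)\ge\log B$. By \eqref{eq:sums} and \eqref{eq:G}, $G_j\le0.701+x\log(4e/x)$, which increases with $x$. For $B\ge3$, \eqref{eq:x} gives the following values.
\[
\begin{array}{c|ccccccccc}
B&3&4&5&6&7&8&9&10&\ge11\\\hline
G_j\le&1.53&1.83&2.10&2.34&2.57&2.78&2.98&3.16&3.39\\
\log B\ge&1.58&2&2.32&2.58&2.80&3&3.16&3.32&3.45
\end{array}
\]
For $B=2$, we have $\bar d\le2$ and $x\le2/(K-1)$, so
\[
G_j\le\tfrac12-\tfrac1K+h(\tfrac1K)+h(\tfrac1{K-1})+h(\tfrac1{2K-2}).
\]
The three entropies sum to less than $0.526$ for $32\le K\le34$, and to less than $1/2$ for $K\ge35$. In both cases $G_j<1=\log B$.

\emph{Case 2: $L\le K/2$ and $B>K/2$.}
Here $m=1$ and $\Gamma=F(K,L)$. If $2^L\ge K$, then $\Gamma\ge5$, while $\Lambda\le4.5$ by Lemma \ref{lem:inner}(c). Suppose $2^L<K$. By \eqref{eq:tail},
\[
\PP(Z_2=1)\le\frac1{2K}+\frac14\Big(1-\frac1K\Big)\le\frac{33}{128}.
\]
Hence $\Lambda\le L-1+h(33/128)<L-0.176<\Gamma$.

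\emph{Case 3: $L\le K/2$ and $B=1$.}
Put $r_j=1-(j-1)\beta\in[1/2,1]$ and $\psi(z)=zh(\beta/z)$. The chain rule gives $\Gamma=H(q)=\sum_{j=1}^L\psi(r_j)$. The eavesdropper receives a $1$ in slot $j$ either from the sweep or because it shares the direction of a user already found. So $\PP(Z_j=1)=\beta r_j+\beta(1-r_j)/2$. The tangent to $h$ at $\beta$ gives $H(Z_j)\le\chi(r_j)$, where
\[
\chi(z)=h(\beta)-\tfrac\beta2(1-z)\log(K-1).
\]
The function $\psi$ is concave, and $\psi(1)=\chi(1)$. Since $\psi'(z)=\log\frac z{z-\beta}\le\frac{\beta\log e}{z-\beta}$,
\[
\psi(1)-\psi(\tfrac12)\le\beta\log\frac{1-\beta}{1/2-\beta}\le\beta\log\frac{31}{15}<\frac\beta4\log31\le\chi(1)-\chi(\tfrac12).
\]
Thus $\psi\ge\chi$ on $[1/2,1]$, and $\Lambda\le\sum_jH(Z_j)\le\Gamma$.

\emph{Case 4: $K/2<L\le\frac K2(\log(KB)-8)$.}
If $L\ge L_0$, Lemma \ref{lem:inner} gives
\[
\Lambda\le\frac LK+\frac12\log\frac KB+4\le\log K=\Gamma.
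\]
Otherwise $B=1$ and $M=L$ by \eqref{eq:middle}, so $K>512$ and $\log L>8$. With $\lambda=L/K$, we have $\Gamma=h(\lambda)+\lambda\log L$. Given $S\ne T$, the string $Z$ is zero or contains a single $1$. The latter has probability
\[
\eta=\sum_{j=1}^L\frac{K-j}{K(K-1)}=\lambda-\frac{L(L-1)}{2K(K-1)}\le\lambda-0.49\lambda^2.
\]
Hence $\Lambda\le h(1/K)+\lambda+1+\eta\log L$. Using $h(\lambda)\ge2(1-\lambda)$ and $h(1/K)<0.03$, we obtain $\Gamma-\Lambda\ge3.92\lambda^2-3\lambda+0.97>0$.
\end{IEEEproof}

\begin{remark}\label{rem:one}
The case $L=1$ also follows from \cite[Prop.~1]{GBSY}. We record it because \cite[Sec.~III-A]{LCLC} asserts that $C_s=0$ there. For $K=2$ and $B=1$, the BS learns $S_i$ in each slot. It can then choose the next beam as a message bit plus $S_i$ modulo $2$. This achieves rate $1$ with no leakage.
\end{remark}

\subsection{A Constant Gap for All Parameters}
For long blocks, Lemma \ref{lem:inner} leaves a gap of about $\frac12\log m$ bits, which is unbounded. It arises when the sweep meets the eavesdropper first and reveals the starting point. We remove it as follows. When this happens, the BS finishes the sweep in a fresh order. It saves the exposed starting point and sends it in a later block with $S=T$, where whatever it sends is overheard anyway.

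\begin{theorem}\label{thm:gap}
For all $K\ge2$, $B\in[K]$ and $L\ge1$,
\[
-6\le LC_s-\min\Big\{LC,\ \Big(1-\frac1K\Big)LC+\log K\Big\}\le\frac12.
\]
\end{theorem}
\begin{IEEEproof}
The minimum equals $\Phi-[\Delta]^+$, and the upper bound follows from Theorem \ref{thm:outer}. Algorithm \ref{alg:one} gives the lower bound in three cases.
\begin{itemize}
\item Let $L\le K/2$. The case $L=1$ is trivial. For $L\ge2$ and $K\ge32$, use Theorem \ref{thm:exact}. For $K<32$, Lemma \ref{lem:inner}(c) gives $\Lambda\le6$, both when $m\le7$ and when $8\le m\le31$.
\item Let $K/2<L<L_0$. By \eqref{eq:middle}, $B=1$ and $\Gamma\ge\frac12\log K$, so $\Lambda-\Gamma\le5$.
\item Let $L\ge L_0$ and $m\le64$. Parts (b) and (c) of Lemma \ref{lem:inner} give $\Lambda-\Gamma\le\Delta+6$.
\end{itemize}
It remains to treat $L\ge L_0$ and $m\ge65$. Then $M=m-1$ and $r=\bar b/K\le1/33$. Fix $M$ sectors of size $B$, named by $\mathbb Z_M$, and a remainder of size $\bar b$. Number the directions in each region from $0$. Let $k=\lfloor\log M\rfloor$.

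\begin{alg}[Search with reuse of overheard bits]\label{alg:two}
The strategy runs over $N$ blocks. For each block, $U$ contains an offset $O\in\{0,\dots,2^k-1\}$, orderings $\pi_1,\dots,\pi_M$ of the sectors, and bits $D_1,\dots,D_L$. All are independent and uniform. The BS keeps a first-in first-out queue of bits, initially empty. Each block proceeds as follows.
\begin{enumerate}
\item \emph{Sweep.} In slot $j$, illuminate sector $O+j\bmod M$ if the eavesdropper has not yet been hit. Otherwise illuminate the first unvisited sector in $\pi_j$. Stop when the user is hit or after slot $M$. This takes $t$ slots.
\item \emph{Locate.} In slot $t+a$, for $a\in[\bar d]$, consider the directions consistent with the user's outputs so far. Illuminate those whose $a$th least significant index bit differs from $D_{t+a}$.
\item \emph{Deliver.} In each remaining slot $j$, send one bit by illuminating $\{S\}$ or $\emptyset$. If $S=T$ and the queue is not empty, remove its first bit and send it. Otherwise send $D_j$.
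\item \emph{Store.} If the sweep hit the eavesdropper in a slot by whose end the user had not been hit, append the $k$ bits of $O$ to the queue.
\end{enumerate}
\end{alg}

Step 2 uses at most $\lceil\bar b/2\rceil\le B$ beams and reveals $S$ to the BS. It also reveals whether $S=T$, since otherwise the two output strings have differed by its end.

Let $\theta$ and $\sigma$ be the slots in which the sweep would reach $T$ and $S$ if it did not stop at the user, with value $\infty$ for the remainder. Given $U$, $\theta$ has law $q$. Given $(U,T)$, the order of the sweep is fixed, so $\sigma$ has law $q$. Thus $\sigma$ and $\theta$ are independent, and they are equal exactly when the receivers share a region. Define $J$ by \eqref{eq:J}. Step 4 stores $O$ exactly when $J=3$. The relations \eqref{eq:p} hold, so $p\le1/33$ and $H(J)\le1.2$.

\emph{Information delivered to the user.}
We use
\[
I(U;V^N)\ge H(U)-H(U|V^N,J^N)-1.2N,
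\]
and bound the conditional entropy separately for the bits and the orderings in $U$.

The pair $(V^N,J^N)$ determines the queue length at all times. For each slot after a sweep, it therefore determines which bit of $U$ was sent and its value. It also determines $O$ in each block with $J\ne3$ and $\sigma\le M$, and these offsets are never queued. All these bits are distinct. They reduce the entropy of $U$ by at least
\[
\EE[L-t]+k\,\PP(J\ne3,\sigma\le M)
\]
per block.

On the event $\theta<\sigma=j\le M$, which has probability $(j-1)\beta^2$, let $\rho$ be the position of the user's sector in $\pi_j$. There are $M-j+1$ unvisited sectors before slot $j$. In a uniform ordering, the position of the first of them is independent of its identity and has mean $m/(m-j+1)$. A positive integer variable with mean $z$ has entropy at most $\log(ez)$, so
\[
H(\rho\mid\theta<\sigma=j)\le\log\frac{em}{m-j+1}.
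\]
Knowing $S$, $j$ and $\rho$ confines $(\pi_1,\dots,\pi_M)$ to a fraction $1/M$ of its values. The entropy of the orderings is thus reduced, per block, by at least $k\,\PP(J=3,\sigma\le M)$ minus
\[
\sum_{j=1}^M(j-1)\beta^2\log\frac{em}{m-j+1}\le\int_0^1z\log\frac e{1-z}\,dz=\frac54\log e<1.81.
\]
Here we used $\beta\le1/m$ and the monotonicity of the integrand. Since $\Phi=\EE[L-t]+h(r)+(1-r)\log M$ and $h(r)<0.2$,
\begin{equation}
\frac1NI(U;V^N)\ge\EE[L-t]+(1-r)k-3.01\ge\Phi-4.21.\label{eq:user}
\end{equation}

\emph{Entropy seen by the eavesdropper.}
Given $T^N$, the outputs $Z^N$ can be reconstructed from the following data.
\begin{itemize}
\item The flags $J^N$. Their entropy is at most $1.2N$.
\item The offsets of the blocks with $J\in\{0,1\}$. They cost at most $Nkp\le2N\frac{\log m}{m+1}<0.19N$ bits. They determine $t$ in those blocks, and hence all queue lengths.
\item The eavesdropper's outputs in step 2 of the blocks with $J=1$. Two distinct uniform indices in a region agree modulo $2^{a-1}$ with probability at most $2^{1-a}$. So the $a$th output is $1$ with probability at most $2^{-a}$. By \eqref{eq:sums}, these outputs cost at most $3.18pN<0.1N$ bits.
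\item The offsets of the blocks with $J=3$, together with those outputs after the sweep in blocks with $J=0$ that were not taken from the queue.
\end{itemize}
Outputs taken from the queue need no description, since they repeat offsets already listed. If $\zeta_N$ is the final queue length, the last item consists of exactly $\sum_{i:J_i=0}(L-t_i)+\zeta_N$ bits. This number is determined by the earlier items, and its mean is $N\EE[L-t]/K+\EE\zeta_N$.

The queue obeys $\zeta_i=[\zeta_{i-1}+w_i]^+$, where
\[
w_i=k\,1\{J_i=3\}-(L-t_i-\bar d)\,1\{J_i=0\}
\]
are bounded and i.i.d. Thus $\zeta_N$ has the law of $\max_{0\le i\le N}(w_1+\dots+w_i)$, and the law of large numbers gives $\EE\zeta_N/N\to[\EE w_1]^+$. The cost per block of the last item therefore tends to
\[
\max\Big\{\frac{\EE[L-t]}K,\ k\,\PP(J=3)+\frac{\bar d}K\Big\}\le\max\Big\{\frac\Phi K,\ \log K\Big\}=\log K+[\Delta]^+.
\]
Adding the four costs, we obtain, as $N\to\infty$,
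\begin{equation}
\frac1NH(Z^N|T^N)\le\log K+[\Delta]^++1.49+o(1).\label{eq:eve}
\end{equation}

Apply Lemma \ref{lem:coding} with $A=S^N$. Then $H(A|U)=N\log K$ and $I(U,A;E^N)\le H(Z^N|T^N)$. By \eqref{eq:user} and \eqref{eq:eve}, $LC_s\ge\Phi-[\Delta]^+-5.7$.
\end{IEEEproof}

For $K\ge32$, Theorems \ref{thm:exact} and \ref{thm:gap} together determine $C_s$ to within $13/(K\max\{1,\log(KB)-8\})$ bits per channel use, uniformly in $L\ge2$.

\subsection{Long Blocks with a Large Beam Budget}
When $B>K/2$, we have $m=1$, $C=1$ and $\Delta=L/K-\log K$. In this case the outer bound is exponentially tight.

\begin{theorem}\label{thm:long}
If $K/2<B\le K$ and $L\ge K(3\log K+1)$, then
\[
0\le\Big(1-\frac1K\Big)L+\log K-LC_s\le K^22^{-\lfloor L/K-\log K\rfloor}.
\]
\end{theorem}
\begin{IEEEproof}
The left inequality is Theorem \ref{thm:outer}. For the right one, put $u=\lfloor\Delta\rfloor\ge2\log K$, and let $K'$ be the odd member of $\{K,K+1\}$. Draw a set that is empty with probability $1/(K'+1)$ and is otherwise a uniform subset of $[K']$ of size $(K'+1)/2\le B$. Intersect it with $[K]$. Each direction belongs to this set with probability $1/2$, and each pair with probability $1/4$.

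The BS privately draws $u$ independent such sets, conditioned on the $K$ directions having distinct membership patterns. By the union bound, this event has probability $\alpha\ge1-K^22^{-u-1}\ge1/2$. The BS uses the sets in the first $u$ slots and thereby learns $S$ and $T$. In the other slots it sends a uniform string $U\in\{0,1\}^{L-u}$ to $S$. If $T\ne S$, it also sends independent private fair bits to $T$, which is admissible because $B\ge2$.

Since $U$ is a function of $V$, Lemma \ref{lem:coding} with $A=V$ gives $LC_s\ge\min\{L-u,H(V|E)\}$. Given $(S,T)$, every value of $(Y,Z)$ has probability at most $2^{-L}/\alpha$ if $S=T$, and at most $4^{-L}/\alpha$ otherwise. Hence
\[
H(V,E)\ge2\log K+(2-1/K)L+\log\alpha.
\]
Also $H(E)\le\log K+L$. So $H(V|E)\ge L-\Delta+\log\alpha\ge L-\Delta-K^22^{-u}$. Finally, $L-u\ge L-\Delta$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}
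The examples in \cite{LCLC} use $K=32$ and $L\in\{2,5,8,12\}$. For this $K$, Theorem \ref{thm:exact} applies to every $B\in[32]$ and every $2\le L\le16$. The outer bound evaluated there is therefore the secrecy capacity. The table compares it with the expression in \cite[Thm.~2]{LCLC}, in bits per channel use.

\begin{center}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{$L=2$}&\multicolumn{2}{c}{$L=12$}\\
$B$&\cite[Thm.~2]{LCLC}&$C_s$&\cite[Thm.~2]{LCLC}&$C_s$\\
\midrule
1&0.02&0.22&0.19&0.36\\
4&0.06&0.59&0.66&0.89\\
16&0.09&1&0.82&1\\
\bottomrule
\end{tabular}
\end{center}

Longer blocks do not always help. For $K=32$ and $B\ge17$, we have $C_s=1$ at $L=16$. At $L=1600$, Theorem \ref{thm:long} places $LC_s$ within $2^{-35}$ of $1555$, so $C_s\approx0.972$. The user's direction supplies only $\log K$ bits of key per block, while the average number of bits exposed by a shared direction grows like $L/K$.

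\section{Conclusion}\label{sec:end}
For the BBP channel with full past feedback, secrecy costs no rate when $K\ge32$ and $2\le L\le\frac K2\max\{1,\log(KB)-8\}$. For all parameters, its cost per block is $[LC/K-\log K]^+$ up to an absolute constant. This is the information exposed when the receivers share a direction, less the key obtained by sensing the user. The exact value of $C_s$ outside the range of Theorem \ref{thm:exact}, and the largest $L$ for which $C_s=C$, remain open.

\end{document}
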